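\documentclass[runningheads]{llncs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}
\SetKwProg{Proc}{procedure}{}{}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The cost of ill-conditioning in distributed Newton learning with pruned and heterogeneous gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The cost of ill-conditioning in distributed Newton learning}
\institute{}
\maketitle

\begin{abstract}
With exact gradients, a constant-factor approximation of the Hessian makes Newton's method independent of the condition number $\kappa$. In distributed learning, pruning and data heterogeneity add an error proportional to the gradient norm. We determine how much of the condition number then remains. For unbiased errors and a fixed number of workers per round, the optimal number of rounds to reach relative accuracy $\eps$ is
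\[
\exp\Big((1+o(1))\sqrt{\ln\kappa\,\ln\ln\kappa}\Big)\ln(1/\eps).
\]
A new algorithm, Multilevel Pruned Newton Learning (\texttt{MPNL}), attains this bound in every dimension, whereas earlier bounds are polynomial in $\kappa$. The matching lower bound holds for all randomized algorithms, on quadratics, for every fixed positive level of the two errors. We also obtain the tradeoff between workers and rounds, and show that a bound free of $\kappa$ is possible exactly when there are $\Omega(\kappa)$ workers. For biased errors the complexity is a positive power of $\kappa$, and we determine its exponent asymptotically as the errors tend to zero.
\end{abstract}

\section{Introduction}

In distributed stochastic optimization, a server trains a model from gradients that workers compute on their own data. First-order methods need a number of rounds that is polynomial in the condition number $\kappa$. Second-order methods promise to remove this dependence. An economical version obtains one approximate Hessian $\bP$ and reuses it. If $\bP$ is correct to a constant factor in every direction and the gradients are exact, each round reduces the error by a constant factor, whatever $\kappa$ is.

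Gradients are seldom exact. Chen et al.~\cite{danl} proposed \texttt{DANL}, which combines one initial Hessian with pruned gradients from heterogeneous workers, and stated a linear rate free of $\kappa$. Their hypotheses require the absolute error of the Hessian to be below its least eigenvalue. This is a relative accuracy of order $1/\kappa$ in the steepest directions, so the condition number has moved into the assumptions.\footnote{With persistent additive noise and a fixed batch, such a rate can also hold only down to a noise floor. We do not use the theorem of~\cite{danl}.} This leaves the following question: \textit{does a constant-factor Hessian remove the condition number when the gradients come from pruned, heterogeneous workers, and if not, how much of it remains?} There are three obstacles.

\noindent (1). \textit{Two geometries:} Pruning and heterogeneity cause errors that are small relative to the Euclidean norm of the gradient. The Hessian error is small in the norm defined by $\bP$. Either error alone is harmless, but passing between the two norms costs a factor $\sqrt\kappa$.

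\noindent (2). \textit{Coupled scales:} Through the Hessian error, a step in a flat direction creates a large gradient in steep directions. The noise of that gradient then drowns the flat components. This can recur at every scale of the spectrum.

\noindent (3). \textit{Little room for lower bounds:} When the Hessian is nearly known, the classical chain constructions force only $O(\ln(1/\eps))$ rounds.

\noindent\textbf{Our Contributions.} We answer the question with matching upper and lower bounds. Let $N$ be the number of workers per round, $\alpha$ the relative gradient error and $\beta$ the relative Hessian error. Put $K=\sqrt{\ln\kappa\ln\ln\kappa}$. For fixed $\alpha,\beta>0$, the optimal number of rounds divided by $\ln(1/\eps)$ is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
Gradient error & Workers $N$ & Rounds$/\ln(1/\eps)$ & \\
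\hline
unbiased & fixed & $e^{(1+o(1))K}$ & Theorem~\ref{th-main}\\
unbiased & $e^{\nu K}$ & $e^{(\sqrt{1+\nu^2}-\nu+o(1))K}$ & Theorem~\ref{th-main}\\
unbiased & $\kappa^s$, $0<s\le1$ & $\Theta\big((\ln\kappa)^{\lceil1/s\rceil-1}\big)$ & Theorem~\ref{th-stair}\\
biased & any & $\kappa^{(1+o(1))\theta}$, where $\alpha^{2\theta}+\beta^{2\theta}=1$ & Theorem~\ref{th-bias}\\
\hline
\end{tabular}
\end{center}

In the last row the $o(1)$ refers to $\alpha,\beta\to0$, after $\kappa\to\infty$. Thus no fixed Hessian accuracy removes the condition number, but with unbiased gradients any fixed accuracy reduces its cost to $\kappa^{o(1)}$. Our algorithm achieves this by training nested sub-models cut out by the spectrum of $\bP$. It also handles additive noise and pruning bias, with no factor of $\kappa$ on either term. The lower bounds replace the classical chain by a tree, in which each coordinate is concealed by the noise from a subtree of steeper ones. The paper is theoretical and contains no experiments.

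\section{Related Work}

\textit{First-order methods.} A variance bound of the form $\alpha^2\|\nabla f\|^2+\Lambda^2$ is a standard assumption in stochastic optimization~\cite{bcn}. For $\Lambda=0$ it is the strong growth condition, under which Vaswani et al. obtain $O(\sqrt\kappa\ln(1/\eps))$ iterations by acceleration~\cite{vbs}. Zhou et al. analyze federated training with heterogeneous pruned models~\cite{zhou}. For deterministic relative errors, Gaucher et al. study acceleration and optimization under similarity~\cite{gdh}, and Vasin and Gasnikov prove lower bounds for linear-span methods without a preconditioner~\cite{vg}.

\noindent\textit{Second-order methods.} A relative residual in the Newton equation is harmless when the Hessian is exact~\cite{des}, and so is an error measured in the Hessian's own norm~\cite{dgt}. Safaryan et al. learn Hessians from compressed messages~\cite{fednl}, and Chen et al. find optimal rates for inexact Hessians with exact gradients~\cite{aine}. Subsampled Newton methods are analyzed in~\cite{bbn,rm}. Closest to our setting, Meng et al. prove linear convergence under strong growth with a constant batch, at a rate polynomial in $\kappa$~\cite{meng}. Variance-reduced Newton methods~\cite{svrn} use exact gradients of a finite sum, which are not available here.

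\noindent\textit{Techniques.} Our nested schedule has the shape of a multigrid cycle~\cite{xu} and of the Big-Step-Little-Step method of Kelner et al.~\cite{bsls}, whose upper and lower bounds also contain powers of $\ln\kappa$. In~\cite{bsls} the scales are unknown and do not interact. Here they are known, they interact, and they may fill the whole spectrum. Our lower bounds use chains~\cite{nes}, randomly hidden directions~\cite{ws}, and the device of Arjevani et al. of revealing a coordinate with small probability~\cite{acdfsw}. The new element is the tree, which makes that probability very small while the relative variance stays bounded.

The best earlier bound that we know in our unbiased model is the $\sqrt\kappa$ rate of~\cite{vbs}, which ignores $\bP$. We know of no earlier lower bound that grows with $\kappa$ when $\bP$ is given.

\section{Model}

\subsection{Distributed learning with an approximate Hessian}

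A server minimizes $f(\omega)=\E_i f_i(\omega)$ over $\R^d$, where $i$ is a random worker and $f_i(\omega)=\E_{\zeta\sim\mathcal D_i}F_i(\omega;\zeta)$. It holds a symmetric matrix $\bP$ that approximates $\nabla^2f$, with
\[
\mu\bI\preceq\bP\preceq L\bI,\qquad \kappa\triangleq L/\mu .
\]
In each round the server chooses $N$ points, sends each to a newly sampled worker, and receives $N$ gradient estimates, called \emph{replies}. Replies use fresh independent randomness, and the law of a reply $g(\omega)$ depends only on the point $\omega$. Computation at the server is free, and we do not count the cost of obtaining $\bP$.

\subsection{Gradient errors from pruning and heterogeneity}
\label{sec-prune}

Suppose that sample gradients have variance at most $\sigma^2$, and that the workers satisfy the usual dissimilarity bound $\E_i\|\nabla f_i\|^2\le G^2+B^2\|\nabla f\|^2$~\cite{scaffold}. The coordinates are divided into regions. A worker reports each region of its gradient with some probability that is at least $p$, independently of its sample, and divides by that probability. The reply is unbiased, and
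\[
\E\|g(\omega)\|^2\le \frac{B^2}{p}\|\nabla f(\omega)\|^2+\frac{\sigma^2+G^2}{p}.
\]
The worker may also evaluate its gradient at the pruned model, as in~\cite{danl}. If that model is within mean-square distance $\delta_0^2$ of $\omega$ and each $\nabla f_i$ is $\iota_g$-Lipschitz, then a bound of the same form holds, and the reply has bias at most $\iota_g\delta_0/\sqrt p$ by Cauchy--Schwarz. Assumption~\ref{as-rand} below covers these cases.

Other rules are biased in proportion to the gradient. An example is to discard entries of $\nabla f$ that carry at most a fraction $\alpha^2$ of its squared norm. Assumption~\ref{as-bias} covers such rules.

\subsection{Other notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$, and $f^*=\min f$. Constants in $O$, $\Omega$ and $\Theta$ may depend on the parameters declared fixed, but never on $d$, $\kappa$, $N$ or $\eps$. For binary words, $u\preceq v$ means that $u$ is a prefix of $v$.

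\section{Algorithm}

\textit{Multilevel Pruned Newton Learning} (\texttt{MPNL}) takes a depth $J$, ratios $R_1\le\dots\le R_J$ with $\prod_jR_j\ge\kappa$, a repetition count $n$ and a batch multiplier $m$. It has two phases.

\noindent\textbf{Phase I: Spectral sub-models.} The server sets $\lambda_J=\mu$ and $\lambda_{j-1}=R_j\lambda_j$, so that $\lambda_0\ge L$. For $j\ge1$, let $V_j$ be the span of the eigenvectors of $\bP$ with eigenvalue at least $\lambda_j$. Put $V_0=\{0\}$. Then $V_0\subseteq V_1\subseteq\dots\subseteq V_J=\R^d$. Let $\bP_j^{+}$ equal $\bP^{-1}$ on $V_j$ and zero on $V_j^\perp$. The workers need not know these subspaces.

\noindent\textbf{Phase II: Multilevel learning.} Before each Newton step on $V_j$, the server recursively trains the steeper sub-model $V_{j-1}$. This lowers the gradient norm and hence the noise. The step then needs a batch proportional to $R_j$ instead of $L/\lambda_j$. Steep levels are visited most often, so they receive the smallest ratios.

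\begin{algorithm}[H]
\caption{One cycle of \texttt{MPNL}, acting on the current model $\omega$.}\label{alg1}
\Proc{\textup{Step}$(j)$}{
Collect replies at $\omega$ for $\lceil mR_j/N\rceil$ rounds, and let $\hat g$ be their mean\;
$\omega\leftarrow\omega-\bP_j^{+}\hat g$\;}
\Proc{\textup{Sweep}$(j)$}{
\lIf{$j=0$}{\Return}
\For{$k=1,\dots,n$}{Sweep$(j-1)$, then Step$(j)$\;}
Sweep$(j-1)$\;}
\textbf{Cycle:} Sweep$(J-1)$, then Step$(J)$\;
\end{algorithm}

\medskip
Averaging replies at one point does not reduce a biased error. For that case we use Algorithm~\ref{alg2}, which averages replies from different points after transporting them with $\bP$.

\begin{algorithm}[H]
\caption{One cycle for biased replies, with $a=(130\alpha)^2$ and $b=(130\beta)^2$.}\label{alg2}
\Proc{\textup{Est}$(\omega,\lambda)$}{
\lIf{$\lambda\ge L$}{\Return one reply $g(\omega)$}
$G\leftarrow\text{Est}(\omega,\lambda/a)$\;
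$\omega'\leftarrow\omega-(\bP+\lambda\bI)^{-1}G$\;
$G'\leftarrow\text{Est}(\omega',\lambda/b)$\;
\Return $\frac a2G+(1-\frac a2)\big(G'+\bP(\omega-\omega')\big)$\;}
\textbf{Cycle:} $\omega\leftarrow\omega-\bP^{-1}\text{Est}(\omega,\mu)$\;
\end{algorithm}

\section{Convergence results}

We use one assumption on the Hessian and two alternative assumptions on the replies.

\begin{assumption}\label{as-hess}
The function $f$ is twice continuously differentiable, and $(1-\beta)\bP\preceq\nabla^2f(\omega)\preceq\bP$ for all $\omega$, where $\beta<1$. We put $q\triangleq1-\beta$.
\end{assumption}

\begin{assumption}\label{as-rand}
For all $\omega$, $\|\E g(\omega)-\nabla f(\omega)\|\le\delta$ and $\E\|g(\omega)-\E g(\omega)\|^2\le\alpha^2\|\nabla f(\omega)\|^2+\Lambda^2$.
\end{assumption}

\begin{assumption}\label{as-bias}
For all $\omega$, $\|g(\omega)-\nabla f(\omega)\|\le\alpha\|\nabla f(\omega)\|$, where $\alpha<1$.
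\end{assumption}

Every constant-factor spectral approximation satisfies Assumption~\ref{as-hess} after rescaling. If the replies are exact, the step $\omega-\bP^{-1}\hat g$ multiplies $f-f^*$ by at most $\beta$. If instead $\beta=0$, the gradient after that step equals $\nabla f(\omega)-\hat g$, so a small relative error gives a contraction of $\|\nabla f\|$. Each error alone therefore permits a rate free of $\kappa$.

\begin{definition}[Round complexity]
For $\eps\in(0,1/2]$, let $T(\kappa,N,\eps)$ be the least number of rounds in which some randomized algorithm, given $\bP,\alpha,\beta$ and $\omega^0$, outputs $\hat\omega$ with
\[
\Pr\big[f(\hat\omega)-f^*\le\eps\,(f(\omega^0)-f^*)\big]\ge1/2
\]
for every dimension and every instance satisfying Assumptions~\ref{as-hess} and~\ref{as-rand} with $\Lambda=\delta=0$. Define $T_{\rm b}(\kappa,N,\eps)$ in the same way under Assumptions~\ref{as-hess} and~\ref{as-bias}.
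\end{definition}

\begin{definition}[Exponent]
For $x,y\in(0,1)$, let $\theta(x,y)$ be the positive solution of $x^{2\theta}+y^{2\theta}=1$.
\end{definition}

The theorems rest on five lemmas. All proofs are in Appendix~\ref{app}. For the subspaces of Algorithm~\ref{alg1}, put
\[
\Delta_j(\omega)\triangleq f(\omega)-\min_{\omega+V_j}f,\qquad D_j\triangleq\Delta_j-\Delta_{j-1}\ge0 .
\]
Note that $D_j$ does not change when $\omega$ moves along $V_{j-1}$.

\begin{lemma}\label{le-step}
Under Assumption~\ref{as-hess}, if $R_1\ge2$, then for all $\omega$, $\hat g$ and $j\ge1$,
\[
\|\nabla f(\omega)\|^2\le4\sum_{i=1}^J\lambda_{i-1}D_i(\omega),\qquad
\Delta_j(\omega-\bP_j^+\hat g)\le\beta\Delta_j(\omega)+\frac{\|\hat g-\nabla f(\omega)\|^2}{2\lambda_j}.
\]
\end{lemma}

The first inequality shows how training the steep sub-models lowers the noise. The next lemma propagates this gain through the recursion.

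\begin{lemma}\label{le-cycle}
Let Assumptions~\ref{as-hess} and~\ref{as-rand} hold, and let
\[
R_1\ge 12J/q,\qquad m\ge m_0\triangleq\max\{1,48J\alpha^2/q\},\qquad n=\lceil(2/q)\ln(2JR_J)\rceil .
\]
A cycle of Algorithm~\ref{alg1} takes at most $\sum_{j=1}^J(n+1)^{J-j}\lceil mR_j/N\rceil$ rounds, and maps $\omega$ to $\omega^+$ with
\[
\E f(\omega^+)-f^*\le\Big(1-\frac q2\Big)(f(\omega)-f^*)+\frac3{2\mu}\Big(\frac{\Lambda^2}{mR_J}+\delta^2\Big).
\]
\end{lemma}

The next two lemmas are lower bounds. In both, $\alpha,\beta\in(0,1)$ and
\begin{equation}\label{eq-ell}
\ell\triangleq1+\Big\lfloor\frac{\ln(1/(2\eps))}{2\ln(5/\beta)}\Big\rfloor ,
\end{equation}
which is $\Theta(\ln(1/\eps))$ for fixed $\beta$.

\begin{lemma}\label{le-low}
Let $J\ge1$ and $n\ge17$ be integers such that
\begin{equation}\label{eq-kappa}
\kappa\ge\big(1024\,N\alpha^{-2}(10/\beta)^{2n}\big)^{J-1}(n/2)^{J(J-1)/2}.
\end{equation}
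Then $T(\kappa,N,\eps)\ge\frac\ell4(n/2)^{J-1}$.
\end{lemma}

\begin{lemma}\label{le-lowb}
For every $N$, $T_{\rm b}(\kappa,N,\eps)\ge\ell\,(\alpha^2\kappa/100)^{\theta(\alpha/10,\beta/10)}$.
\end{lemma}

The last lemma is the upper bound that corresponds to Lemma~\ref{le-lowb}.

\begin{lemma}\label{le-upb}
Let Assumptions~\ref{as-hess} and~\ref{as-bias} hold with $0<\alpha,\beta\le1/260$. A cycle of Algorithm~\ref{alg2} uses at most $(\kappa/\min\{a,b\})^{\theta(130\alpha,130\beta)}$ replies, and multiplies $\|\nabla f\|_{\bP^{-1}}$ by at most $1/2$.
\end{lemma}

We can now state the main result. Recall that $K=\sqrt{\ln\kappa\ln\ln\kappa}$.

\begin{theorem}\label{th-main}
Fix $\alpha>0$, $\beta\in(0,1)$ and $\nu\ge0$, and put $\tau=\sqrt{1+\nu^2}-\nu$. Let $\kappa\to\infty$ with $(\ln N)/K\to\nu$. Then, uniformly in $\eps\in(0,1/2]$,
\[
T(\kappa,N,\eps)=e^{(\tau+o(1))K}\ln(1/\eps).
\]
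In particular, $\tau=1$ for fixed $N$. For general $\Lambda$ and $\delta$, given $E_0\ge f(\omega^0)-f^*$, \texttt{MPNL} attains $\E f(\hat\omega)-f^*\le\eps E_0+3\delta^2/(q\mu)$ within
\[
e^{(\tau+o(1))K}\ln(1/\eps)+O\Big(\frac{\Lambda^2}{N\mu\,\eps E_0}\Big)\quad\text{rounds.}
\]
\end{theorem}

The terms in $\Lambda$ and $\delta$ are of the same order as for a perfectly conditioned quadratic with curvature $\mu$. With polynomially many workers, we obtain the complexity up to a constant factor.

\begin{theorem}\label{th-stair}
Fix $\alpha>0$, $\beta\in(0,1)$ and $s\in(0,1]$. As $\kappa\to\infty$,
\[
T(\kappa,\lceil\kappa^s\rceil,\eps)=\Theta\big((\ln\kappa)^{\lceil1/s\rceil-1}\ln(1/\eps)\big).
\]
For an arbitrary $N=N(\kappa)$, we have $T(\kappa,N,\eps)=O(\ln(1/\eps))$ if and only if $N=\Omega(\kappa)$.
\end{theorem}

Bias makes the dependence polynomial, and additional workers do not remove it.

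\begin{theorem}\label{th-bias}
Fix $\alpha,\beta\in(0,1)$. For every $N$,
\[
T_{\rm b}(\kappa,N,\eps)=\Omega\big(\kappa^{\theta(\alpha/10,\beta/10)}\ln(1/\eps)\big).
\]
If $\alpha,\beta\le1/260$, then also $T_{\rm b}(\kappa,N,\eps)=O\big(\kappa^{\theta(130\alpha,130\beta)}\ln(1/\eps)\big)$. Both exponents are $(1+o(1))\,\theta(\alpha,\beta)$ as $\max\{\alpha,\beta\}\to0$.
\end{theorem}

For example, $\theta(\alpha,\alpha)=\ln2/(2\ln(1/\alpha))$. The hard instances are quadratics whose dimension is polynomial in $\kappa$, $N$ and $\ln(1/\eps)$. The same $\bP$ is valid at every point, so requesting a new $\beta$-accurate Hessian in each round does not avoid the lower bounds.

Two limits of scope should be noted. The upper bounds use Assumption~\ref{as-hess} on all of $\R^d$. The lower bounds are worst-case over the replies allowed by Assumption~\ref{as-rand} or~\ref{as-bias}. They do not exclude gains from further structure, such as smooth sample losses or workers that can later be asked for the regions they omitted.

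\appendix
\section{Appendix}\label{app}

\subsection{Analysis of Algorithm~\ref{alg1}}

\begin{proof}[of Lemma~\ref{le-step}]
Write $g=\nabla f(\omega)$ and $|v|_j^2=v^\top\bP_j^+v$. Minimizing the quadratic upper and lower bounds of Assumption~\ref{as-hess} over $\omega+V_j$ gives
\[
2q\Delta_j\le|g|_j^2\le2\Delta_j .
\]
The eigenvalues of $\bP$ on $V_j\cap V_{j-1}^\perp$ are at most $\lambda_{j-1}$. Hence the component of $g$ in this space has squared norm at most $2\lambda_{j-1}\Delta_j=2\lambda_{j-1}\sum_{i\le j}D_i$. Summing over $j$ and using $\sum_{j\ge i}\lambda_{j-1}\le2\lambda_{i-1}$ proves the first inequality. For the second,
\[
f(\omega-\bP_j^+\hat g)-f(\omega)\le-g^\top\bP_j^+\hat g+\tfrac12|\hat g|_j^2=-\tfrac12|g|_j^2+\tfrac12|\hat g-g|_j^2\le-q\Delta_j+\frac{\|\hat g-g\|^2}{2\lambda_j},
\]
and the step does not change $\min_{\omega+V_j}f$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{le-cycle}]
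A cycle calls Step$(j)$ at most $(n+1)^{J-j}$ times, which gives the round count. Put $\eta=q/(12J)$, $Z=\Lambda^2/m+R_J\delta^2$, and
\[
\Phi_j=\sum_{i\le j}\lambda_{i-1}D_i,\qquad\Psi_j=\frac Z{2\eta}+\sum_{i>j}\lambda_{i-1}D_i .
\]
Moves along $V_j$ preserve $\Psi_j$. We prove by induction that the output $\tilde\omega$ of Sweep$(j)$ from any $\omega$ satisfies
\begin{equation}\label{eq-ind}
\E\Phi_j(\tilde\omega)\le\frac jJ\big(\lambda_j\Delta_j(\omega)+\Psi_j(\omega)\big).
\end{equation}
This is trivial for $j=0$. Assume it for $j-1$, and set
\[
X=\lambda_{j-1}\Delta_j,\qquad Y=X+\Psi_j=\lambda_{j-1}\Delta_{j-1}+\Psi_{j-1}.
\]

\textit{\textbf{1: One repetition.}} Let Sweep$(j-1)$ map $\omega$ to $\omega'$, and let Step$(j)$ map $\omega'$ to $\omega''$. Quantities without an argument are evaluated at $\omega$. By induction, $\E\Phi_{j-1}(\omega')\le Y$. All ratios are at least $1/\eta$, so $\lambda_{j-1}\Delta_{j-1}\le\eta\Phi_{j-1}$ at every point. Since $D_j$ and $\Psi_{j-1}$ are the same at $\omega$ and $\omega'$, we get
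\[
\E X(\omega')\le X+\eta Y,\qquad\E\|\nabla f(\omega')\|^2\le4\big(\E\Phi_{j-1}(\omega')+\Psi_{j-1}\big)\le8Y,
\]
where the second bound uses Lemma~\ref{le-step}. The mean $\hat g$ of at least $mR_j$ replies therefore satisfies
\[
\E\|\hat g-\nabla f(\omega')\|^2\le\frac{8\alpha^2Y+\Lambda^2}{mR_j}+\delta^2 .
\]
Apply the second part of Lemma~\ref{le-step}, and use $4\alpha^2/m\le\eta$ and $Z/2\le\eta Y$:
\begin{equation}\label{eq-rep}
\E X(\omega'')\le\beta(X+\eta Y)+\frac{4\alpha^2}mY+\frac Z2\le\beta X+3\eta Y\le\Big(1-\frac q2\Big)X+3\eta\Psi_j .
\end{equation}

\textit{\textbf{2: The whole sweep.}} Let $X_n$ be the value of $X$ after $n$ repetitions. By \eqref{eq-rep} and the choice of $n$,
\[
\E X_n\le\frac X{2JR_j}+\frac{6\eta}q\Psi_j=\frac{\lambda_j\Delta_j+\Psi_j}{2J}.
\]
We have $\Phi_j=\Phi_{j-1}+\lambda_{j-1}D_j$. The final Sweep$(j-1)$ preserves the second term, which is at most $X_n$. Thus
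\[
\E\Phi_j(\tilde\omega)\le\frac{j-1}J(\E X_n+\Psi_j)+\E X_n\le\frac{j-1}J\Psi_j+2\E X_n ,
\]
which proves \eqref{eq-ind}.

A cycle is one repetition at level $J$. There $X=\mu R_J(f-f^*)$ and $3\eta\Psi_J=3Z/2$, so \eqref{eq-rep} is the claim.\qed
\end{proof}

\subsection{The hard instances}\label{app-hard}

Fix $\alpha,\beta\in(0,1)$ and a number of rounds $T$, and put $\gamma=\beta/5$. One construction gives both lower bounds.

\medskip\noindent\textit{\textbf{1: The tree.}}
Let $\cT$ be a finite prefix-closed set of binary words. Its words without a zero are $1^k$ for $0\le k<\ell$, and they form the \emph{spine}. The \emph{guard} of $u$ is
\[
\cG_u=\{v\in\cT:u0\preceq v\}.
\]
The \emph{predecessor} map is $\pi(v10^k)=v$ and $\pi(0^k)=\circ$ for $k\ge0$, where $\circ$ is an extra symbol. If $v\in\cG_w$, then the path $v,\pi(v),\pi^2(v),\dots$ stays in $\cG_w$ until it reaches a word $w0^k$, and its next element is $\pi(w)$. Call $S\subseteq\cT$ \emph{closed} if $\pi(S)\subseteq S\cup\{\circ\}$.

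Each $u$ with a nonempty guard has a parameter $A_u\ge2$. Define curvatures by $\lambda_u=1$ on the spine and
\begin{equation}\label{eq-lam}
\lambda_{u0}=4A_u^2\lambda_u,\qquad\lambda_{u1}=(2/\gamma)^2\lambda_u\quad\text{if $u$ is off the spine}.
\end{equation}
The first rule applies to every $u$ with a nonempty guard. We require $\lambda_u\le\kappa$ for all $u\in\cT$. For a word $u$ with $k_0$ zeros and $k_1$ ones, put $s_u=2^{-k_0}\gamma^{k_1}$ and $h_u=\sqrt{\lambda_u}\,s_u$. Then $h_{u0}=A_uh_u$, and $h_{u1}=2h_u$ off the spine. Hence
\begin{equation}\label{eq-h}
h_u\ge2^{|u|-|w|-1}A_wh_w\qquad(u\in\cG_w).
\end{equation}

\noindent\textit{\textbf{2: The quadratic.}}
For $x\in\R^{\cT}$ put $z_u=\sqrt{\lambda_u}\,x_u/s_u$, $z_\circ=1$, and
\[
r_u=s_u(z_u-z_{\pi(u)}),\qquad\rho_u=\sqrt{\lambda_u}\,r_u,\qquad\varphi(x)=\tfrac12\sum_{u\in\cT}r_u^2 .
\]
Then $\min\varphi=0$ and $\varphi(0)\le\frac12\sum_{k\ge0}4^{-k}=2/3$.

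Let $\bD=\operatorname{diag}(\lambda_u)$, and let $\Gamma$ have the entries $\Gamma_{u,\pi(u)}=s_u/s_{\pi(u)}$ for $\pi(u)\ne\circ$, and zeros elsewhere. The columns of $\Gamma$ have disjoint supports. The nonzero entries of a column are $\gamma2^{-k}$ for distinct $k\ge0$. So $\|\Gamma\|\le2\gamma/\sqrt3\le\beta/4$. Since $r$ equals $(\bI-\Gamma)\bD^{1/2}x$ minus a constant,
\begin{equation}\label{eq-sand}
(1-\beta/4)^2\bD\preceq\nabla^2\varphi\preceq(1+\beta/4)^2\bD .
\end{equation}
Also $\nabla\varphi=(\bI-\bD^{1/2}\Gamma^\top\bD^{-1/2})\rho$. As $\lambda_{\pi(u)}\le\lambda_u$, the entries of $\bD^{1/2}\Gamma^\top\bD^{-1/2}$ lie between zero and those of $\Gamma^\top$. Therefore $\|\nabla\varphi\|\ge\frac34\|\rho\|$.

\medskip\noindent\textit{\textbf{3: An unfinished guard conceals its node.}}
Let $x$ be supported on a closed set $S$. For $w\notin S$ we have $\partial_w\varphi(x)=-h_wz_{\pi(w)}$, which vanishes unless $\pi(w)\in S\cup\{\circ\}$. Call $w\notin S$ \emph{blocked} if $\pi(w)\in S\cup\{\circ\}$ and $\cG_w\not\subseteq S$. We claim that
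\begin{equation}\label{eq-hide}
\sum_{w\text{ blocked}}A_w^2\,(\partial_w\varphi(x))^2\le8\|\nabla\varphi(x)\|^2 .
\end{equation}
For a blocked $w$, pick $v\in\cG_w\setminus S$. Let $\mathcal P\subseteq\cG_w$ be the $\pi$-path from $v$ to $\pi(w)$, without its last element. Since $z_v=0$, telescoping gives $|z_{\pi(w)}|\le\sum_{u\in\mathcal P}|\rho_u|/h_u$. The words in $\mathcal P$ have distinct lengths. By \eqref{eq-h} and Cauchy--Schwarz,
\[
A_w^2(\partial_w\varphi)^2\le\Big(\sum_{u\in\mathcal P}2^{-(|u|-|w|-1)}|\rho_u|\Big)^2\le2\sum_{u\in\cG_w}2^{-(|u|-|w|-1)}\rho_u^2 .
\]
For fixed $u$, the words $w$ with $u\in\cG_w$ are proper prefixes of $u$. So the sum over $w$ is at most $4\|\rho\|^2\le\frac{64}9\|\nabla\varphi\|^2$, which proves \eqref{eq-hide}.

\medskip\noindent\textit{\textbf{4: Hiding the coordinates.}}
Put
\[
p_\circ=\frac1{20N(T+1)},\qquad\xi=\frac{\alpha\sqrt{p_\circ}}{10\kappa},\qquad d_0=\Big\lceil\frac{20(NT+1)|\cT|}{\xi^2}\Big\rceil .
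\]
The model $\omega$ consists of one block $\omega_u\in\R^{d_0}$ for each $u\in\cT$. Choose independent uniform \emph{secret} indices $i_u\in\{1,\dots,d_0\}$. Let $\mathbf e_u$ be the unit vector of coordinate $(u,i_u)$, let $x_u=\omega_{u,i_u}$, and let $\omega_u^\perp$ be the rest of the block. Define
\[
f(\omega)=\varphi(x)+\tfrac12\sum_u\lambda_u\|\omega_u^\perp\|^2,\qquad\bP=(1+\beta/4)^2\,\bD\otimes\bI_{d_0},\qquad\omega^0=0 .
\]
The matrix $\bP$ does not depend on the secrets, and its condition number is at most $\kappa$. Assumption~\ref{as-hess} follows from \eqref{eq-sand}, because $(1-\beta/4)^2/(1+\beta/4)^2\ge1-\beta$.

Say that $\omega$ \emph{hits} $u$ if $|x_u|>\xi\|\omega_u\|$. If it does not, then $|x_u|\le2\xi\|\omega_u^\perp\|$. Let $u^*=1^{\ell-1}$. Along the spine,
\[
x_{u^*}=\gamma^{\ell-1}+\sum_{k<\ell}\gamma^{\ell-1-k}r_{1^k}.
\]
So if $\omega$ does not hit $u^*$, Cauchy--Schwarz gives $\gamma^{2(\ell-1)}\le\big(4\xi^2+(1-\gamma^2)^{-1}\big)\,2f(\omega)<3f(\omega)$. By \eqref{eq-ell}, $\gamma^{2(\ell-1)}\ge2\eps$, and hence $f(\omega)>\eps f(0)$. As $f^*=0$, a successful output must hit $u^*$.

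\medskip\noindent\textit{\textbf{5: The replies.}}
Given $\omega$, let $S$ be the least closed set containing the nodes that it hits. Let $x^S$ be $x$ with the entries outside $S$ set to zero. Let $g^S$ agree with $\nabla f(\omega)$ on the non-secret coordinates, and equal $\nabla\varphi(x^S)+\bD(x-x^S)$ on the secret ones. Put $e=\nabla f(\omega)-g^S$.

Since all $\lambda_u\ge1$, we have $\|x-x^S\|\le2\xi\|\nabla f(\omega)\|$. By \eqref{eq-sand}, $\|\nabla^2\varphi-\bD\|\le\kappa$ and $\|\nabla^2\varphi\|\le2\kappa$. Therefore
\begin{equation}\label{eq-e}
\|e\|\le\frac{\alpha\sqrt{p_\circ}}5\|\nabla f(\omega)\|,\qquad\|\nabla\varphi(x^S)\|^2\le(1+4\kappa\xi)^2\|\nabla f(\omega)\|^2\le2\|\nabla f(\omega)\|^2 .
\end{equation}
Each query uses fresh independent coins $B_\circ\sim\text{Bernoulli}(p_\circ)$ and $B_w\sim\text{Bernoulli}(p_w)$, one for each $w$ with a nonempty guard. The reply is
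\begin{equation}\label{eq-reply}
g(\omega)=g^S+\sum_{w\text{ blocked}}\Big(\frac{B_w}{p_w}-1\Big)\partial_w\varphi(x^S)\,\mathbf e_w+\frac{B_\circ}{p_\circ}\,e .
\end{equation}
If $\omega$ vanishes on the blocks outside $S$, this is the true gradient under a rescaled random mask of blocks, as in Section~\ref{sec-prune}. We use two choices of parameters.
\begin{itemize}
\item \emph{Unbiased case:} $A_w^2=32/(\alpha^2p_w)$. The reply has mean $\nabla f(\omega)$. By \eqref{eq-hide} and \eqref{eq-e}, its variance is at most $(\frac12+\frac1{25})\alpha^2\|\nabla f(\omega)\|^2$. So Assumption~\ref{as-rand} holds with $\Lambda=\delta=0$.
\item \emph{Biased case:} $A_w=5/\alpha$, and every coin is replaced by $0$. By \eqref{eq-hide} and \eqref{eq-e}, the error is at most $(\frac45+\frac15)\alpha\|\nabla f(\omega)\|$. So Assumption~\ref{as-bias} holds.
\end{itemize}

\noindent\textit{\textbf{6: What an algorithm can learn.}}
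Define the \emph{exposed} sets from the coins alone. Start with $\cE_0=\emptyset$. To obtain $\cE_t$, add to $\cE_{t-1}$ every $w$ with $\pi(w)\in\cE_{t-1}\cup\{\circ\}$ such that either $\cG_w\subseteq\cE_{t-1}$ or one of the $N$ coins $B_w$ of round $t$ equals $1$. These sets are closed. We claim that every $T$-round algorithm satisfies
\begin{equation}\label{eq-succ}
\Pr[\text{success}]\le\Pr[u^*\in\cE_T]+1/10 .
\end{equation}

Consider a modified run with the same randomness. In round $t$, the set $S$ is generated only by the hit nodes that lie in $\cE_{t-1}$, and the last term of \eqref{eq-reply} is dropped. Then $S\subseteq\cE_{t-1}$. The set $S$, the vector $x^S$ and the blocks of the reply inside $S$ are determined by the query and the secrets of $\cE_{t-1}$. A block $u\notin S$ equals $\lambda_u\omega_u$ plus a multiple of $\mathbf e_u$. The multiple is determined by $S$, $x^S$ and the coins, and it is zero unless $u\in\cE_t$.

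Fix the coins and the algorithm's randomness. By induction, the modified queries of round $t$ depend only on the secrets of $\cE_{t-1}$. Regard the output as one query in round $T+1$. A vector has fewer than $\xi^{-2}$ entries that exceed $\xi$ times its norm. Hence a query of round $t$ hits a given $u\notin\cE_{t-1}$ with probability at most $1/(\xi^2d_0)$. By a union bound, some such hit occurs with probability at most $1/20$. Some coin $B_\circ$ equals $1$ with probability at most $1/20$. Outside these two events the real and modified runs coincide, and the output can hit $u^*$ only if $u^*\in\cE_T$. This proves \eqref{eq-succ} for random secrets. By averaging, it also holds for some fixed choice of them.

\begin{proof}[of Lemma~\ref{le-low}]
Let $\cT$ consist of the words $1^{k_0}01^{k_1}\cdots01^{k_i}$ with $0\le i<J$, $0\le k_0<\ell$ and $0\le k_1,\dots,k_i<n$. Such a word has \emph{level} $J-i$. Words of level $1$ have empty guards. Put $t_j=(n/2)^{j-1}$, and use the unbiased case with $p_w=1/(8Nt_j)$ for $w$ of level $j\ge2$. Then $4A_w^2=1024Nt_j/\alpha^2$. By \eqref{eq-lam}, every $\lambda_u$ is at most the right side of \eqref{eq-kappa}.

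Let $U_w$ be the number of rounds from the exposure of $\pi(w)$ to that of $w$, where $\circ$ is exposed at time $0$. For $w$ of level at least $2$, let $Z_w$ be the number of rounds from the exposure of $\pi(w)$ to the next round with a coin $B_w=1$.

Order $\cT$ by listing, recursively, $\cG_u$, then $u$, then the words with prefix $u1$. Both $\pi(u)$ and $\cG_u$ precede $u$. So the exposure time of $\pi(w)$ depends only on the coins of nodes preceding $w$. Revealing the coins node by node in this order shows that the $Z_w$ are independent and geometric, with success probability at most $Np_w$.

By the path property in Step~1 and induction, $U_w$ is a function of the $Z_v$ with $v\in\{w\}\cup\cG_w$. We have $U_w=1$ at level $1$. At higher levels,
\[
U_w\ge\min\Big\{Z_w,\ \sum_{k<n}U_{w01^k}\Big\}.
\]
The summands depend on disjoint sets of nodes, so they are independent.

We show that $\Pr[U_w\ge t_j]\ge3/4$ at level $j$. This is clear for $j=1$. For $j\ge2$, we have $\Pr[Z_w<t_j]\le t_jNp_w=1/8$. By induction and Hoeffding's inequality, at least $n/2$ of the summands are at least $t_{j-1}$, except with probability $e^{-n/8}\le1/8$. This completes the induction.

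The exposure time of $u^*$ is $\sum_{k<\ell}U_{1^k}$, and the spine has level $J$. If this time is at most $\ell t_J/4$, then at least $3\ell/4$ of its terms are below $t_J$. By Markov's inequality, this has probability at most $1/3$. So for $T\le\ell t_J/4$, \eqref{eq-succ} bounds the success probability by $1/3+1/10<1/2$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{le-lowb}]
Use the biased case. Let $\cT$ consist of the spine and all words $1^k0v$ with $k<\ell$ whose curvature is at most $\kappa$. Give the letters $0$ and $1$ the weights $(\alpha/10)^2$ and $(\beta/10)^2$, and give a word the product of the weights of its letters. Put $y=\alpha^2\kappa/100$ and $\theta=\theta(\alpha/10,\beta/10)$. By \eqref{eq-lam}, $1^k0v\in\cT$ exactly when $v$ has weight at least $1/y$.

Suppose that there are $M$ such words $v$. Then there are $M+1$ prefix-minimal words of weight below $1/y$. They are the leaves of a full binary tree, so the $\theta$-th powers of their weights sum to $1$. Hence $M+1\ge y^\theta$ and $|\cT|=\ell(M+1)\ge\ell y^\theta$.

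All coins are zero. So each $u$ is exposed strictly after all of $\cG_u$, and strictly before all words with prefix $u1$. Thus at most one node is exposed per round, and $u^*$ is the last. By \eqref{eq-succ}, fewer than $|\cT|$ rounds give success probability at most $1/10$.\qed
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg2}}

\begin{proof}[of Lemma~\ref{le-upb}]
The notation of Section~\ref{app-hard} is not used here. Index the calls of Est by binary words, with $u0$ and $u1$ the first and second subcalls of $u$. Let $(\omega_u,\lambda_u)$ be the arguments of call $u$. Then $\lambda_\emptyset=\mu$, $\lambda_{u0}=\lambda_u/a$, $\lambda_{u1}=\lambda_u/b$ and $\omega_{u0}=\omega_u$, where $a,b\le1/4$. The letter $t$ always denotes a leaf, and sums over $u$ or $v$ run over internal nodes.

With $\theta=\theta(130\alpha,130\beta)$ we have $a^\theta+b^\theta=1$, so $\sum_t(\mu/\lambda_t)^\theta=1$. Since $\lambda_t\le L/\min\{a,b\}$, the bound on the number of replies follows.

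Put $W_\emptyset=1$, $W_{u0}=\frac a2W_u$ and $W_{u1}=(1-\frac a2)W_u$. By induction, any call $w$ returns
\begin{equation}\label{eq-est}
\sum_{t\succeq w}\frac{W_t}{W_w}\big(g(\omega_t)+\bP(\omega_w-\omega_t)\big).
\end{equation}
Assumption~\ref{as-hess} implies
\begin{equation}\label{eq-tay}
\|\nabla f(\omega')-\nabla f(\omega)-\bP(\omega'-\omega)\|_{\bP^{-1}}\le\beta\|\omega'-\omega\|_{\bP}.
\end{equation}
Write $g_w=\nabla f(\omega_w)$ and $e_t=g(\omega_t)-g_t$. Let $\langle\cdot\rangle_u$ be the average over leaves $t\succeq u0$ with weights $W_t/W_{u0}$. Define
\[
\bar e_u=\langle e_t\rangle_u,\qquad d_u^2=\langle\|\omega_t-\omega_u\|_{\bP}^2\rangle_u,\qquad s_u=\|\omega_{u1}-\omega_u\|_{\bP},\qquad\bM_w=\lambda_w(\bP+\lambda_w\bI)^{-1}.
\]
By \eqref{eq-est} and \eqref{eq-tay}, the value $G_u$ returned by $u0$ and the next gradient satisfy
\begin{align}
G_u&=g_u+\bar e_u+\bP^{1/2}y_u', & \|y_u'\|&\le\beta d_u,\label{eq-G}\\
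g_{u1}&=\bM_ug_u-(\bI-\bM_u)\bar e_u+\bP^{1/2}y_u, & \|y_u\|&\le\beta(s_u+d_u).\label{eq-g1}
\end{align}
Let $\psi(x)=x/((1+x)(1+bx))$, and put
\[
Q_w=g_w^\top\bM_wg_w,\qquad P_u=g_u^\top\bM_u(\bI-\bM_u)g_u,\qquad H_u=\bar e_u^\top\psi(\bP/\lambda_u)\bar e_u .
\]
We will compare the five sums
\[
\mathsf G=\sum_tW_t\|g_t\|^2,\quad\mathsf P=\sum_uW_uP_u,\quad\mathsf H=\sum_uW_uH_u,\quad\mathsf S=\sum_uW_u\lambda_us_u^2,\quad\mathsf D=\sum_uW_u\lambda_ud_u^2 .
\]

\textit{\textbf{1: Bounding $\mathsf G$ and $\mathsf P$.}} Fix $u$ and an eigenvector of $\bP$ with eigenvalue $\lambda_ux$. Let $g,\bar e,y$ be the components of $g_u,\bar e_u,y_u$ along it, and put $\phi=1/(1+x)$. By \eqref{eq-g1}, this direction contributes $(\phi g+z)^2/(1+bx)$ to $Q_{u1}$, where $z=-(1-\phi)\bar e+\sqrt{\lambda_ux}\,y$. Since $2\phi|gz|\le\frac14\phi(1-\phi)g^2+4z^2/x$,
\begin{align*}
\frac{(\phi g+z)^2}{1+bx}&\le\phi^2g^2+\tfrac14\phi(1-\phi)g^2+\frac{4(1+x)z^2}{x(1+bx)}\\
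&\le\phi^2g^2+\tfrac14\phi(1-\phi)g^2+8\psi(x)\bar e^2+8\lambda_uy^2/b .
\end{align*}
The same direction contributes $g^2/(1+ax)$ to $Q_{u0}$. As $a(2+x)\le1+ax$,
\[
\frac a2\Big(\frac1{1+ax}-\phi^2\Big)\le\frac{ax(2+x)}{2(1+ax)(1+x)^2}\le\tfrac12\phi(1-\phi).
\]
Combine these bounds, use $\phi^2=\phi-\phi(1-\phi)$, and sum over the directions:
\[
\tfrac a2Q_{u0}+\big(1-\tfrac a2\big)Q_{u1}\le Q_u-\tfrac14P_u+8H_u+\frac{16\beta^2}b\lambda_u(s_u^2+d_u^2).
\]
Multiply by $W_u$ and sum over $u$. The terms $W_wQ_w$ telescope, and $Q_t\ge\frac12\|g_t\|^2$ because $\lambda_t\ge L$. Thus
\begin{equation}\label{eq-diss}
\tfrac12\mathsf G+\tfrac14\mathsf P\le Q_\emptyset+8\mathsf H+\frac{16}{130^2}(\mathsf S+\mathsf D).
\end{equation}

\textit{\textbf{2: Bounding $\mathsf D$ and $\mathsf S$.}} For $t\succeq w$ we have $\|\omega_t-\omega_w\|_{\bP}\le\sum_{w\preceq v\prec t}s_v$. The parameter $\lambda$ at least doubles at each step down the tree, and $\sum_{k\ge0}2^{-k/2}\le4$. So Cauchy--Schwarz gives $\|\omega_t-\omega_w\|_{\bP}^2\le4\sum_{w\preceq v\prec t}(\lambda_v/\lambda_w)^{1/2}s_v^2$. Hence
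\begin{equation}\label{eq-move}
\lambda_w\sum_{t\succeq w}W_t\|\omega_t-\omega_w\|_{\bP}^2\le4\sum_{v\succeq w}(\lambda_w/\lambda_v)^{1/2}\,W_v\lambda_vs_v^2 .
\end{equation}
For $w=u0$, the left side equals $\frac12W_u\lambda_ud_u^2$. Summing over $u$ and using the same geometric series gives $\mathsf D\le32\mathsf S$.

Next, $\lambda_us_u^2=G_u^\top\bM_u(\bI-\bM_u)G_u$. We have $\phi(1-\phi)\le\psi(x)$ and $x\phi(1-\phi)\le1$. So \eqref{eq-G} gives $\mathsf S\le3\mathsf P+3\mathsf H+3\beta^2\mathsf D$. As $96\beta^2\le1/4$, it follows that $\mathsf S\le4(\mathsf P+\mathsf H)$.

\textit{\textbf{3: Bounding $\mathsf H$.}} A reply is used by many of its ancestors, and we must show that its error is charged only a bounded amount in total. For $t\succeq u0$, let $k(u,t)$ be the number of consecutive zeros in $t$ directly after the prefix $u0$. The leaves with $k(u,t)\ge i$ have total weight at most $(a/2)^i$ in $\langle\cdot\rangle_u$. So $\langle2^{k(u,t)}\rangle_u\le\sum_{i\ge0}a^i\le2$. By Cauchy--Schwarz,
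\[
\mathsf H\le\frac4a\sum_tW_t\;e_t^\top\Big(\sum_{u:\,u0\preceq t}2^{-k(u,t)}\psi(\bP/\lambda_u)\Big)e_t .
\]
Fix $t$ and $k$. Distinct nodes $u$ with $k(u,t)=k$ are separated by a letter $1$ of $t$, so their values $\lambda_u$ differ by a factor at least $1/b\ge4$. Since $\psi(x)\le\min\{x,1,1/(bx)\}$, the sum of $\psi(\bP/\lambda_u)$ over these nodes is at most $(\frac43+1+\frac43)\bI\preceq4\bI$. Summing over $k$ bounds the matrix in parentheses by $8\bI$. By Assumption~\ref{as-bias},
\[
\mathsf H\le\frac{32\alpha^2}a\,\mathsf G\le\frac{\mathsf G}{500}.
\]

\textit{\textbf{4: Conclusion.}} By Step~2, $\mathsf S+\mathsf D\le132(\mathsf P+\mathsf H)$, and $16\cdot132/130^2<1/8$. So \eqref{eq-diss} and Step~3 give $\frac14\mathsf G+\frac18\mathsf P\le Q_\emptyset$. Hence $\mathsf G\le4Q_\emptyset$ and $\mathsf S\le32Q_\emptyset$.

Let $c=\|g_\emptyset\|_{\bP^{-1}}$, so that $Q_\emptyset\le\mu c^2$. Let $\bar G$ be the value returned by the root. By \eqref{eq-est}, \eqref{eq-tay}, and \eqref{eq-move} with $w=\emptyset$,
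\[
\|\bar G-g_\emptyset\|_{\bP^{-1}}\le\alpha\sqrt{\mathsf G/\mu}+\beta\sqrt{4\mathsf S/\mu}\le(2\alpha+12\beta)c\le c/18 .
\]
By \eqref{eq-tay}, the gradient after the cycle has $\bP^{-1}$-norm at most $c/18+19\beta c/18\le c/2$.\qed
\end{proof}

\subsection{Proofs of the theorems}

The complexity $T$ is nondecreasing in $\alpha$, so in the lower bounds we may assume $\alpha<1$. In the upper bounds, Markov's inequality turns an expected relative error $\eps/2$ into success with probability at least $1/2$.

\begin{proof}[of Theorem~\ref{th-main}]
The number $\tau$ is the positive root of $\tau^2+2\tau\nu=1$.

\textit{\textbf{1: Upper bound.}} Fix $\tau'>\tau$, and put
\[
r=K\ln K,\qquad J=\lceil\tau'K/\ln r\rceil,\qquad R_j=Nr^j .
\]
Since $K^2/\ln r=(2+o(1))\ln\kappa$,
\[
\ln\prod_jR_j\ge J\ln N+\tfrac12J^2\ln r=(2\tau'\nu+\tau'^2+o(1))\ln\kappa .
\]
For large $\kappa$ this exceeds $\ln\kappa$, and $R_1\ge12J/q$. The value of $n$ in Lemma~\ref{le-cycle} is $O(K)$, so $n+1\le r/2$. A cycle therefore takes at most
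\[
\sum_{j=1}^J(r/2)^{J-j}\lceil mr^j\rceil\le4mr^J=4mR_J/N\quad\text{rounds}.
\]
Put $E_t=(1-q/4)^tE_0$, and run cycle $t$ with $m=\max\{m_0,\,6\Lambda^2/(q\mu R_JE_{t-1})\}$. Lemma~\ref{le-cycle} and induction give
\[
\E f(\omega^t)-f^*\le E_t+3\delta^2/(q\mu).
\]
Stop at the first $t$ with $E_t\le\eps E_0$, which is $O(\ln(1/\eps))$. The terms $1/E_{t-1}$ form a geometric series, so the total number of rounds is
\[
O\big(m_0r^J\ln(1/\eps)\big)+O\big(\Lambda^2/(N\mu\eps E_0)\big),
\]
with constants that depend only on $q$. Here $m_0r^J=e^{(\tau'+o(1))K}$. Letting $\tau'$ decrease to $\tau$ sufficiently slowly proves both upper bounds.

\textit{\textbf{2: Lower bound.}} Fix $\tau'\in(0,\tau)$, and put $n=\lceil\sqrt{\ln\kappa}\rceil$ and $J=\lfloor\tau'K/\ln n\rfloor$. Then $n=o(K)$ and $K^2/\ln n=(2+o(1))\ln\kappa$. The logarithm of the right side of \eqref{eq-kappa} is at most
\[
J\big(\ln N+O(n)\big)+\tfrac12J^2\ln n=(2\tau'\nu+\tau'^2+o(1))\ln\kappa ,
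\]
which is below $\ln\kappa$ for large $\kappa$. Lemma~\ref{le-low} gives $T\ge\frac\ell4(n/2)^{J-1}=e^{(\tau'+o(1))K}\ln(1/\eps)$. Let $\tau'$ increase to $\tau$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th-stair}]
Let $J=\lceil1/s\rceil$ and $N=\lceil\kappa^s\rceil$. In Lemma~\ref{le-cycle}, take $R_j=\kappa^{1/J}\le N$ and $m=m_0$. Each step takes $O(1)$ rounds, and $n=O(\ln\kappa)$. So a cycle takes $O((\ln\kappa)^{J-1})$ rounds, and $O(\ln(1/\eps))$ cycles suffice. Conversely, $(J-1)s<1$, so \eqref{eq-kappa} holds for large $\kappa$ with $n=\lfloor c\ln\kappa\rfloor$ and a small constant $c>0$. Lemma~\ref{le-low} gives the matching bound.

If $N=\Omega(\kappa)$, Lemma~\ref{le-cycle} with $J=1$ and $R_1=\max\{\kappa,12/q\}$ gives $O(\ln(1/\eps))$ rounds. If $\kappa/N$ is large, \eqref{eq-kappa} holds with $J=2$ and $n=\lfloor c\ln(\kappa/N)\rfloor$ for a small constant $c>0$. Then $T=\Omega(\ln(\kappa/N)\ln(1/\eps))$, so $T/\ln(1/\eps)$ is unbounded whenever $\kappa/N$ is.\qed
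\end{proof}

\begin{proof}[of Theorem~\ref{th-bias}]
The lower bound is Lemma~\ref{le-lowb}. By Assumption~\ref{as-hess}, $2q(f-f^*)\le\|\nabla f\|_{\bP^{-1}}^2\le2(f-f^*)$. So Lemma~\ref{le-upb} gives the upper bound with $O(\ln(1/\eps))$ cycles.

Finally, $\theta$ is increasing in each argument, and $\theta(\alpha^c,\beta^c)=\theta(\alpha,\beta)/c$ for $c>0$. Fix $0<c<1<c'$. All sufficiently small $x$ satisfy $x^{c'}\le x/10$ and $130x\le x^c$. Hence both exponents eventually lie between $\theta(\alpha,\beta)/c'$ and $\theta(\alpha,\beta)/c$. Let $c$ and $c'$ tend to $1$.\qed
\end{proof}

\end{document}
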